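# A full-memory double-parameter quasi-Newton update and its global convergence without restart or Lipschitz condition for monotone equations and convex minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies quasi-Newton updates whose two scaling parameters minimize the measure function of Byrd and Nocedal. Ahmed et al. (PLoS One 21, e0344697 (2026)) used such an update to solve constrained monotone equations without the Lipschitz condition, after discarding its memory and adding a restart. We ask whether the scaling itself can replace the Lipschitz condition, and show that it can when the update is built from secant pairs. The reason is an inequality for the search angles, valid for all pairs of positive curvature and all bounded nonnegative Broyden parameters. It yields a full-memory projection method, without restart, that converges on every solvable continuous monotone system. With unmodified pairs and arbitrary Wolfe steps, the scaled BFGS and DFP methods minimize every continuously differentiable convex function with bounded level sets. When started from the identity, the scaled BFGS method has dimension-free rates for Hölder gradients. From the same start, the scaled DFP method needs $O(n^2(L/\mu)\log(1/\varepsilon))$ iterations on $\mu$-strongly convex functions with $L$-Lipschitz gradient, where unscaled DFP can fail. Convergence is $n$-step quadratic if the Hessian is Lipschitz and positive-definite near the minimizer and the line searches are sufficiently accurate.

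## 1 Introduction

We consider the constrained system of nonlinear equations

$$F(\bar x)=0,\qquad \bar x\in\mathcal B\subseteq\mathbb R^n,\quad n\ge2,\tag{1}$$

where $\mathcal B$ is nonempty, closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is continuous. The main case is that of a monotone mapping, for which

$$(F(x)-F(z))^T(x-z)\ge0,\qquad\forall x,z\in\mathbb R^n.\tag{2}$$

Such systems arise in compressed sensing [1]. They also include the optimality condition of

$$\min_{x\in\mathbb R^n}f(x),\tag{3}$$

where $f$ is convex with continuous gradient $g=\nabla f$.

Quasi-Newton (QN) methods search along $-Q_k^{-1}F(x_k)$. The positive-definite matrix $Q_k$ is updated from a step $s_k$ and the corresponding change $y_k$ in $F$ or $g$. The Broyden family is $Q_{k+1}=S_k+y_ky_k^T/s_k^Ty_k$, where

$$S_k=Q_k-\frac{Q_ks_ks_k^TQ_k}{s_k^TQ_ks_k}+\phi_k(s_k^TQ_ks_k)w_kw_k^T,\qquad w_k=\frac{y_k}{s_k^Ty_k}-\frac{Q_ks_k}{s_k^TQ_ks_k}.\tag{4}$$

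The choices $\phi_k=0$ and $\phi_k=1$ give the BFGS and DFP updates.

Powell [2] proved that BFGS with Wolfe steps converges on convex $C^2$ functions with bounded level sets. Byrd et al. [3] extended this to $\phi_k\in[0,1]$ bounded away from $1$, and explicit BFGS rates were given by Jin et al. [4] and Ding et al. [5]. These proofs control the trace of $Q_k$ through a bound on $\|y_k\|^2/s_k^Ty_k$, which the Lipschitz condition supplies. Guo and Lewis [6] raised the question of weakening Powell's smoothness assumption. Xie [7] proved convergence on several structured nonsmooth classes and gave nonsmooth convex counterexamples. For DFP even smoothness is insufficient, since Liu et al. [8] constructed strongly convex $C^2$ functions with bounded Hessian on which it fails with Wolfe steps. Other authors reduce the smoothness requirement by altering the data: Curtis et al. [9] damp the pairs, while Mannel [10] drops pairs and bounds the seed matrix.

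For problem (1) with $\mathcal B=\mathbb R^n$, Zhou and Li [11,12] combined BFGS updates with the hyperplane projection technique of Solodov and Svaiter [13], again for Lipschitz $F$. Convergence for merely continuous $F$ is usually obtained by forcing the directions to satisfy

$$F_k^Td_k\le-c\|F_k\|^2,\qquad\|d_k\|\le N\|F_k\|,\qquad F_k=F(x_k),\tag{5}$$

at every iteration; see [14,15].

Scaled updates go back to Oren and Luenberger [16], and Al-Baali [17] found scalings under which a DFP-type method converges on smooth convex functions. Cheng and Li [18] scaled the last term of the BFGS update to unit trace and analyzed the method on smooth uniformly convex problems. Andrei [19] considered

$$Q_{k+1}=\frac1{\gamma_k}S_k+\frac1{\delta_k}\frac{y_ky_k^T}{s_k^Ty_k}\tag{6}$$

with $\phi_k=0$. He chose both parameters to minimize the measure function of Byrd and Nocedal [20],

$$\mathcal M(Q)=\operatorname{tr}Q-\ln\det Q,\tag{7}$$

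and proved convergence under classical assumptions.

Recently, Ahmed et al. [15] carried this strategy over to (1) and obtained convergence without the Lipschitz condition. They begin with a full-memory update of the form (6), replace the previous matrix by the identity, minimize (7), and restart whenever an angle test fails. In their analysis the measure function serves to condition the matrix, while the Lipschitz condition is avoided through (5). This suggests the following question.

*Does minimizing the measure function remove the need for the Lipschitz condition by itself, with all the memory kept and no restart?*

We answer it affirmatively for secant pairs and all bounded $\phi_k\ge0$. The contributions are as follows:

- An inequality that takes the place of (5) and involves no smoothness (Lemma 2.3).
- A full-memory version of the method in [15] that converges for every solvable continuous monotone system (Theorem 3.5), with rates when $F$ is Hölder continuous (Theorem 3.6).
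- Convergence of the scaled Broyden family, including Andrei's method and scaled DFP, on every $C^1$ convex function with bounded level sets (Theorem 4.2). We know of no published result of this kind for a full-memory QN method with unmodified pairs and arbitrary Wolfe steps.
- Explicit global rates under additional smoothness, and $n$-step quadratic convergence at regular minimizers with accurate line searches (Theorems 4.3 and 4.4).

Section 2 derives the update and the algorithm, and Section 3 analyzes its convergence. Section 4 treats problem (3), and Section 5 concludes.

## 2 A full-memory QN-type method

For nonzero vectors we write $\hat v=v/\|v\|$ and $\cos(v,z)=\hat v^T\hat z$. Throughout, $0\le\phi_k\le\Phi$ for a fixed $\Phi\ge1$.

The update in [15] uses the pair $(\bar y_k,F_k)$ in place of $(s_k,y_k)$, where $\bar y_k=y_k+\nu s_k$ and $\nu>0$. For the first trial step $s_0=-\alpha_0F_0$, monotonicity gives $F_0^T\bar y_0\le-\nu\alpha_0\|F_0\|^2<0$. With positive parameters, that update therefore loses positive-definiteness at once unless it is restarted. For this reason we return to secant pairs. The iteration index is omitted in the next two lemmas.

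**Lemma 2.1.** *Let $Q$ be positive-definite and $s^Ty>0$. The matrix (6) is positive-definite for all $\gamma,\delta>0$. Its measure (7) is minimized exactly at $\gamma=\operatorname{tr}S/(n-1)$ and $\delta=\|y\|^2/s^Ty$, which gives*

$$Q_+=\frac{n-1}{\operatorname{tr}S}\,S+\hat y\hat y^T.\tag{8}$$

*Moreover, $\operatorname{tr}Q_+=n$ and $\det Q_+\le1$.*

**Proof.** Let $S^0$ denote (4) with $\phi=0$. By the Cauchy–Schwarz inequality in the $Q$-inner product, $S^0$ is positive-semidefinite with kernel $\mathbb Rs$. The same holds for $S$, because $S\succeq S^0$ and $w^Ts=0$.

Let $\det_0S$ be the determinant of the restriction of $S$ to $s^\perp$. The adjugate of $S$ is $(\det_0S)\hat s\hat s^T$, so

$$\det(aS+vv^T)=a^{n-1}(\det\nolimits_0S)(\hat s^Tv)^2,\qquad a>0,\ v\in\mathbb R^n.\tag{9}$$

Hence (6) is positive-definite. Up to a constant, its measure is

$$\frac{\operatorname{tr}S}{\gamma}+(n-1)\ln\gamma+\frac{\|y\|^2}{\delta\,s^Ty}+\ln\delta,$$

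which has the stated unique minimizer. The trace of (8) is $n$, so $\det Q_+\le1$ by the arithmetic–geometric mean (AM–GM) inequality. ■

The analysis rests on the ratio

$$r=\frac{\cos(s,Qs)}{\cos(s,y)}>0.\tag{10}$$

**Lemma 2.2.** *Suppose in addition that $\operatorname{tr}Q=n$. If $\phi=0$, then $\det Q\le r^2\det Q_+$. For every $\phi\in[0,\Phi]$,*

$$\det Q\le e\,n\,\Phi^{n-1}r^2(1+r)^{2n-2}\det Q_+.$$

**Proof.** Put $v=Qs$ and $\tau=\|v\|^2/s^Tv$. Then $Q=S^0+\tau\hat v\hat v^T$ and $\operatorname{tr}S^0=n-\tau>0$. By (9),

$$\det Q=(\det\nolimits_0S^0)\,\tau\cos^2(s,v),\qquad\det Q_+=\Big(\frac{n-1}{\operatorname{tr}S}\Big)^{n-1}(\det\nolimits_0S)\cos^2(s,y).\tag{11}$$

Since $\det_0S\ge\det_0S^0$, we obtain

$$\frac{\det Q}{\det Q_+}\le r^2\,\tau\Big(\frac{\operatorname{tr}S}{n-1}\Big)^{n-1}.\tag{12}$$

If $\phi=0$, the factor after $r^2$ is the product of $\tau$ and $n-1$ copies of $(n-\tau)/(n-1)$. These numbers have mean $1$, so their product is at most $1$.

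For general $\phi$, the identity $\sqrt{s^Tv}=\sqrt\tau\,\|s\|\cos(s,v)$ gives $\sqrt{s^Tv}\,w=\sqrt\tau(r\hat y-\hat v)$. Therefore

$$S=Q-\tau\hat v\hat v^T+\phi\tau(r\hat y-\hat v)(r\hat y-\hat v)^T,\qquad\operatorname{tr}S\le\Phi n(1+r)^2.\tag{13}$$

Substitute this into (12), and use $\tau<n$ and $(n/(n-1))^{n-1}<e$. ■

**Lemma 2.3.** *Let $Q_0$ be positive-definite with trace $n$. Let $Q_k$ be generated by (8) from arbitrary pairs with $s_k^Ty_k>0$. Then*

$$\frac1k\sum_{j<k}r_j\ge\chi\quad\forall k\ge1,\qquad\chi=\sqrt{\det Q_0}\times\begin{cases}1,&\text{if all }\phi_j=0,\\[2pt] \dfrac1{2n\,\Phi^{(n-1)/2}},&\text{otherwise.}\end{cases}\tag{14}$$

*Consequently, $\sum_{j<k}r_j^q\ge k\chi^q$ for every $q\ge1$.*

**Proof.** Let $\bar r$ be the mean in (14). Multiply the inequalities of Lemma 2.2 for $j<k$, use $\det Q_k\le1$, and note that $\det Q_0\le(\det Q_0)^{1/k}$.

If all $\phi_j=0$, the AM–GM inequality gives $\det Q_0\le\bar r^2$. In general, applying it to the numbers $r_j$ and to the numbers $1+r_j$ gives

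$$\det Q_0\le e\,n\,\Phi^{n-1}\bar r^2(1+\bar r)^{2n-2}.$$

If $\bar r\ge1/(2n)$, there is nothing to prove. Otherwise $(1+\bar r)^{2n-2}\le e$, and (14) follows from $e^2n\le4n^2$. The last statement is Jensen's inequality. ■

For $Q_0=I$, we have $\chi=1$ for BFGS and $\chi=1/(2n)$ for $\phi_k\in[0,1]$, DFP included.

To see how (14) is used, let $s_k$ be a positive multiple of $-Q_k^{-1}F_k$. Then (10) reads

$$r_k\|F_k\|=\frac{-F_k^Ts_k}{s_k^Ty_k}\,\|y_k\|.\tag{15}$$

A curvature condition bounds the fraction on the right. So $y_k\to0$ is impossible while $\|F_k\|$ stays away from zero, and continuity is enough to exploit this. Shanno [21] used a similar principle for the memoryless update with Lipschitz gradients.

**Remark 2.4.** For $\phi=0$, the computation above is a variant of the Byrd–Nocedal argument [20]. It also covers the update $Q_+=S^0+\hat y\hat y^T$ of Cheng and Li [18]. Indeed, (9) gives
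$$\mathcal M(Q_+)-\mathcal M(Q)=1-\tau+\ln\tau+\ln r^2\le\ln r^2.$$
Since $\mathcal M\ge n$, the bound in (14) holds with $\chi=\exp((n-\mathcal M(Q_0))/2)$. Our treatment of $\phi>0$ relies on the second scaling parameter.

**Remark 2.5.** Lemma 2.3 remains true if, after any update, $Q_{k+1}$ is replaced by a positive-definite matrix with trace $n$ and no smaller determinant. One may, for instance, replace a group of eigenvalues by their mean, and so keep $Q_k$ equal to a multiple of $I$ plus a matrix of bounded rank. Theorems 3.5, 3.6, 4.2 and 4.3 hold for these variants and for the update in Remark 2.4.

We retain the line search of [14] and the projection step used in [15]. Below, $P_{\mathcal B}$ and $P_{[\lambda,u]}$ are the projections onto $\mathcal B$ and $[\lambda,u]$.

**Algorithm 1**

1. *Initialization.* Choose $x_0\in\mathcal B$, a positive-definite $Q_0$ with trace $n$, $\sigma,\nu>0$, $\rho\in(0,1)$, $\beta\in(0,1]$, $\vartheta\in(0,2)$ and $0<\lambda\le u$. Set $k=0$.

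2. If $F_k=0$, stop. Otherwise set $z_k=Q_k^{-1}F_k$ and $d_k=-(F_k^Tz_k/\|z_k\|^2)z_k$.

3. Let $i_k$ be the least nonnegative integer for which $\alpha_k=\beta\rho^{i_k}$ and $\psi_k=x_k+\alpha_kd_k$ satisfy
$$-F(\psi_k)^Td_k\ge\sigma\alpha_kP_{[\lambda,u]}\big[\|F(\psi_k)\|\big]\|d_k\|^2.\tag{16}$$

4. Set
$$x_{k+1}=P_{\mathcal B}\big[x_k-\vartheta\varsigma_kF(\psi_k)\big],\qquad\varsigma_k=\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}.$$

5. Put $t_k=\beta$ if $i_k=0$, and $t_k=\alpha_k/\rho$ otherwise. Set $s_k=t_kd_k$, $y_k=F(x_k+s_k)-F_k$ and
$$\bar y_k=y_k+\Big(\nu+\frac{\max\{0,-s_k^Ty_k\}}{\|s_k\|^2}\Big)s_k.$$

6. Choose $\phi_k\in[0,\Phi]$ and compute $Q_{k+1}$ by (8) from $(s_k,\bar y_k)$. Increase $k$ by one and return to step 2.

Step 5 uses the last *rejected* trial point when there is one, so it costs no extra evaluation of $F$. The shift is of Li–Fukushima type [22], and for monotone $F$ it reduces to $\bar y_k=y_k+\nu s_k$, as in [15]. Since $Q_{k+1}$ is a multiple of $Q_k$ plus a matrix of rank at most two, its inverse can be updated in $O(n^2)$ operations.

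## 3 Analysis of convergence

We assume that the algorithm does not stop, and we make the following assumptions.

**Assumption 3.1.** *The mapping $F$ is continuous on $\mathbb R^n$.*

**Assumption 3.2.** *The solution set $X^*$ of (1) is nonempty, and $F(x)^T(x-\bar x)\ge0$ for all $x\in\mathbb R^n$ and $\bar x\in X^*$.*

Every solvable monotone system satisfies Assumption 3.2. In this section $r_k$ is the ratio (10) for the pair $(s_k,\bar y_k)$.

**Lemma 3.3.** *Under Assumption 3.1, Algorithm 1 is well defined. With $m=\min\{1,\nu\beta,\nu/(\sigma u)\}$,*

$$m\,r_k\|F_k\|\le\|y_k\|+\nu\|s_k\|.\tag{17}$$

**Proof.** Suppose that $Q_k$ is positive-definite. Step 2 gives $-F_k^Td_k=\|d_k\|^2$ and $0<\|d_k\|\le\|F_k\|$. As the trial step tends to zero, the left side of (16) tends to $\|d_k\|^2$ and the right side to zero. Thus $i_k$ exists, and (16) implies $F(\psi_k)\ne0$. Next,

$$s_k^T\bar y_k=\max\{0,s_k^Ty_k\}+\nu t_k^2\|d_k\|^2>0,$$

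so $Q_{k+1}$ is positive-definite by Lemma 2.1.

We claim that $s_k^T\bar y_k\ge m\,t_k\|d_k\|^2=m(-F_k^Ts_k)$. If $i_k=0$, this follows from $t_k=\beta$. Otherwise the trial step $t_k$ violates (16), so $d_k^Ty_k>(1-\sigma ut_k)\|d_k\|^2$. Hence

$$\frac{s_k^T\bar y_k}{t_k\|d_k\|^2}\ge\max\{0,1-\sigma ut_k\}+\nu t_k\ge\min\Big\{1,\frac\nu{\sigma u}\Big\},$$

which proves the claim.

Finally, $\bar y_k-\nu s_k$ is either $y_k$ or its orthogonal projection onto $s_k^\perp$. Therefore $\|\bar y_k\|\le\|y_k\|+\nu\|s_k\|$, and (17) follows from (15) applied to $(s_k,\bar y_k)$. ■

The next lemma is the standard estimate for hyperplane projection methods [13,15].

**Lemma 3.4.** *Let Assumptions 3.1–3.2 hold and put $c_0=\vartheta(2-\vartheta)\sigma^2\lambda^2\rho^4$. For every $\bar x\in X^*$,*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-c_0\frac{\|s_k\|^4}{\|F(\psi_k)\|^2}.\tag{18}$$

*All the points $x_k$, $\psi_k$ and $x_k+s_k$ lie in one compact set $K$, and $s_k\to0$.*

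**Proof.** Assumption 3.2, (16) and $\alpha_k\ge\rho t_k$ give

$$F(\psi_k)^T(x_k-\bar x)\ge F(\psi_k)^T(x_k-\psi_k)\ge\sigma\lambda\rho^2\|s_k\|^2.$$

Since $P_{\mathcal B}$ is nonexpansive and fixes $\bar x$,

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\vartheta(2-\vartheta)\frac{(F(\psi_k)^T(x_k-\psi_k))^2}{\|F(\psi_k)\|^2}.$$

This proves (18), so $\{x_k\}$ is bounded. The set $K$ exists because $\|\psi_k-x_k\|\le\|s_k\|\le\|F_k\|$. Then $\{F(\psi_k)\}$ is bounded, and summing (18) gives $\sum_k\|s_k\|^4<\infty$. ■

**Theorem 3.5.** *Under Assumptions 3.1–3.2, the sequence $\{x_k\}$ generated by Algorithm 1 converges to a solution of (1).*

**Proof.** Since $s_k\to0$ and $F$ is uniformly continuous on $K$, we have $y_k\to0$. By (14) and (17),

$$m\chi\min_{j<k}\|F_j\|\le\frac1k\sum_{j<k}\big(\|y_j\|+\nu\|s_j\|\big)\longrightarrow0.$$

No $F_j$ vanishes, so $\liminf_k\|F_k\|=0$. Hence some cluster point $x^*$ belongs to $X^*$. By (18), $\|x_k-x^*\|$ is nonincreasing, and therefore $x_k\to x^*$. ■

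**Theorem 3.6.** *Suppose in addition that $F$ is Hölder continuous on bounded sets with exponent $p\in(0,1]$. Then*

$$\min_{j<k}\|F_j\|=O\big(k^{-p/(4-2p)}\big).$$

*If $p=1$ and $\operatorname{dist}(x,X^*)\le\zeta\|F(x)\|$ for some $\zeta>0$ and all $x\in\mathcal B$ near the limit $x^*$, then $x_k\to x^*$ R-linearly.*

**Proof.** Choose $L$ with $\|F(x)-F(z)\|+\nu\|x-z\|\le L\|x-z\|^p$ on $K$. Let $J=\{j:r_j\ge\chi/2\}$ and $J_k=J\cap[0,k)$. By (14),

$$\sum_{j\in J_k}r_j\ge k\chi/2.\tag{19}$$

For $j\in J$, (17) gives $\|F_j\|\le2L\|s_j\|^p/(m\chi)$. Hence $\|F(\psi_j)\|\le L_1\|s_j\|^p$ with $L_1=L+2L/(m\chi)$, and (18) becomes

$$\|x_{j+1}-\bar x\|^2\le\|x_j-\bar x\|^2-c_0L_1^{-2}\|s_j\|^{4-2p},\qquad j\in J.\tag{20}$$

Thus $C=\sum_{j\in J}\|s_j\|^{4-2p}$ is finite. By (17), (19) and Hölder's inequality,

$$\frac{m\chi k}2\min_{j<k}\|F_j\|\le L\sum_{j\in J_k}\|s_j\|^p\le L\,C^{p/(4-2p)}k^{1-p/(4-2p)},$$

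which proves the first statement.

Now let $p=1$ and $\ell_j=\operatorname{dist}(x_j,X^*)$. After enlarging $\zeta$, the error bound holds at every iterate. Then (17) gives $\|s_j\|\ge m\,r_j\ell_j/(L\zeta)$. By (20), there is $a>0$ with $\ell_{j+1}^2\le(1-ar_j^2)\ell_j^2$ for $j\in J$. For the other indices, $\ell_{j+1}\le\ell_j$. Since $\sum_{j\in J_k}r_j^2\ge k\chi^2/4$, we obtain $\ell_k^2\le\ell_0^2\exp(-ak\chi^2/4)$. Finally, applying (18) to a point of $X^*$ nearest to $x_k$ gives $\|x_k-x^*\|\le2\ell_k$. ■

## 4 Application to unconstrained optimization

For problem (3), neither the projection nor the shift is needed. Write $g_k=g(x_k)$ and fix $0<c_1<c_2<1$.

**Algorithm 2.** Choose $x_0$ and a positive-definite $Q_0$ with trace $n$. While $g_k\ne0$, set $s_k=-\alpha_kQ_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$, where $\alpha_k>0$ is any step satisfying the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k.\tag{21}$$

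Compute $Q_{k+1}$ by (8) with $y_k=g_{k+1}-g_k$ and any $\phi_k\in[0,\Phi]$.

For $\phi_k=0$ this is the scaling of Andrei [19]. We consider infinite runs, and assume throughout this section that $f$ is convex and $C^1$ and that $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded, with diameter $R$. Put

$$\Delta_k=f(x_k)-\min f,\qquad D_k=-g_k^Ts_k,$$

$$\omega(t)=\sup\{\|g(x+h)-g(x)\|:x\in\mathcal L,\ \|h\|\le t\}.$$

By compactness, $\omega(t)$ is finite and tends to zero with $t$. From (15) and (21),

$$\Delta_k-\Delta_{k+1}\ge c_1D_k,\qquad s_k^Ty_k\ge(1-c_2)D_k>0,\qquad r_k\|g_k\|=\frac{D_k\|y_k\|}{s_k^Ty_k}.\tag{22}$$

**Lemma 4.1.** *For all $k\ge0$ and $t>0$,*

$$r_k\|g_k\|\le\frac{D_k}t+\frac{\omega(t)}{1-c_2}.\tag{23}$$

**Proof.** Let $h=t\hat y_k$. Two applications of convexity give

$$f(x_k+h)\ge f(x_{k+1})+g_{k+1}^T(h-s_k)\ge f(x_k)-s_k^Ty_k+g_{k+1}^Th.$$

On the other hand, $f(x_k+h)\le f(x_k)+g_k^Th+t\omega(t)$. Hence $\|y_k\|\le s_k^Ty_k/t+\omega(t)$, and (23) follows from (22). ■

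**Theorem 4.2.** *For all $k\ge1$ and $t>0$, Algorithm 2 satisfies*

$$\frac{\Delta_k}R\le\min_{j<k}\|g_j\|\le\frac1\chi\Big(\frac{\Delta_0}{c_1tk}+\frac{\omega(t)}{1-c_2}\Big).\tag{24}$$

*In particular, $f(x_k)\to\min f$ and every cluster point of $\{x_k\}$ is a minimizer.*

**Proof.** Convexity and descent give $\Delta_k\le\Delta_j\le R\|g_j\|$ for $j\le k$. For the second inequality, sum (23) over $j<k$, and use (14) and $\sum_jD_j\le\Delta_0/c_1$. Letting $k\to\infty$ and then $t\to0$ shows that $\Delta_k\to0$. ■

**Theorem 4.3.** *The following bounds hold for every $k\ge1$.*

*(i) If $\omega(t)\le Lt^p$ for all $t>0$, where $p\in(0,1]$, then*

$$\Delta_k\le\frac{2L}{1-c_2}\Big(\frac R\chi\Big)^{1+p}\Big(\frac{2p}{c_1k}\Big)^p.$$

*(ii) If $f$ is $\mu$-strongly convex and $g$ is $L$-Lipschitz on $\mathbb R^n$, then*

$$\Delta_k\le\Big(1-2c_1(1-c_2)\chi^2\frac\mu L\Big)^k\Delta_0.$$

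**Proof.** (i) In (23) at index $j$, choose $t$ so that $Lt^p=(1-c_2)r_j\|g_j\|/2$. With $q=1+1/p$ and $C_p=\frac{c_1}2\big(\frac{1-c_2}{2L}\big)^{1/p}$, this gives

$$\Delta_j-\Delta_{j+1}\ge C_p(r_j\|g_j\|)^q\ge C_p(r_j\Delta_j/R)^q.$$

By convexity of $z\mapsto z^{-1/p}$,

$$\Delta_{j+1}^{-1/p}-\Delta_j^{-1/p}\ge\frac{\Delta_j-\Delta_{j+1}}{p\,\Delta_j^q}\ge\frac{C_p}p\Big(\frac{r_j}R\Big)^q.$$

Summing and using Lemma 2.3 gives $\Delta_k^{-1/p}\ge kC_p(\chi/R)^q/p$, which is the claim.

(ii) We use the standard inequalities $\|y_j\|^2\le L\,s_j^Ty_j$ and $\|g_j\|^2\ge2\mu\Delta_j$. The first and (22) give $r_j^2\|g_j\|^2\le LD_j/(1-c_2)$. Therefore

$$0<\Delta_{j+1}\le(1-ar_j^2)\Delta_j,\qquad a=2c_1(1-c_2)\mu/L.$$

Apply the AM–GM inequality to the factors $1-ar_j^2$, and use Lemma 2.3 with $q=2$. ■

For BFGS with $Q_0=I$, both bounds are independent of $n$. The factor in (ii) is then the one obtained in [4, Corollary 4.2] for unscaled BFGS started from $LI$. The bound in [4] for other starting matrices has an initial phase that can grow with $n$, whereas Algorithm 2 needs no knowledge of $L$. For DFP with $Q_0=I$, (ii) reduces the gap by a factor $\varepsilon$ in $O(n^2(L/\mu)\log(1/\varepsilon))$ iterations. The counterexamples to unscaled DFP in [8] belong to this class of functions.

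It remains to show what the memory contributes. With exact line searches, the memoryless update is the unrestarted conjugate gradient method. Its convergence can be merely linear, even on a quadratic, if the first direction is not that of steepest descent [23]. The next theorem shows that (8) retains the $n$-step rate, which is classical for unscaled updates and for the Oren–Luenberger class [24,25]. The proof follows the classical idea of approximate conjugacy and needs no bound on $Q_k^{-1}$.

**Theorem 4.4.** *Suppose that $f$ is $C^2$ near a minimizer $x^*$ and that $A=\nabla^2f(x^*)$ is positive-definite. Put*

$$\eta_j=\frac{|g_{j+1}^T\hat s_j|}{\|g_j\|},\qquad\epsilon_k=\max_{k\le j<k+n}\Big\{\eta_j+\frac{\|y_j-As_j\|}{\|s_j\|}\Big\}.$$

*Then $x_k\to x^*$, and there is a constant $C$ such that $\|g_{k+n}\|\le C\epsilon_k\|g_k\|$ for all large $k$. In particular, if the Hessian is Lipschitz near $x^*$ and $\eta_j=O(\|g_j\|)$, then*

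$$\|x_{k+n}-x^*\|=O(\|x_k-x^*\|^2).$$

**Proof.** The minimizer is unique, so $x_k\to x^*$ by Theorem 4.2. Below, $c$ and $C$ denote positive constants independent of $k$. Near $x^*$, the quantities $\|x-x^*\|^2$, $\|g(x)\|^2$ and $f(x)-\min f$ are comparable. Since $f(x_k)$ decreases, for large $i$ and all $j\ge i$ we have

$$\|g_j\|\le C\|g_i\|,\quad\|s_j\|\le C\|g_j\|,\quad c\|s_j\|\le\|y_j\|\le C\|s_j\|,\quad\cos(s_j,y_j)\ge c.\tag{25}$$

Thus $r_j\le C$, and $\operatorname{tr}S_j\le C$ by (13).

Fix a large $k$ and set $\Lambda_j=\epsilon_k\|g_k\|/\|g_j\|$. By (25), $\epsilon_k\le C\Lambda_i$ and $\Lambda_i\le C\Lambda_j$ for $k\le i\le j$. We must show that $\Lambda_{k+n}\ge c$.

Suppose instead that $\Lambda_{k+n}$ is below a sufficiently small constant, so that $\Lambda_k,\dots,\Lambda_{k+n}$ are all small. We prove by induction on $j$ that, for $k\le i<j\le k+n$, there are numbers $b_{ij}\ge c$ with

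$$|\hat g_j^T\hat s_i|\le C\Lambda_j,\qquad\|Q_j\hat s_i-b_{ij}A\hat s_i\|\le C\Lambda_j.\tag{26}$$

Note first that $Q_j\hat s_j$ is parallel to $g_j$ and has norm at most $n$. Hence $|\hat s_j^TQ_j\hat s_i|\le n|\hat g_j^T\hat s_i|$, and (26) implies

$$|\hat s_j^TA\hat s_i|\le C\Lambda_j.\tag{27}$$

For $j=i+1$, the first bound in (26) follows from $|g_{i+1}^T\hat s_i|=\eta_i\|g_i\|\le C\epsilon_k\|g_k\|$. The second follows from $Q_{i+1}\hat s_i=\cos(s_i,y_i)\hat y_i$, with $b_{i,i+1}=\cos(s_i,y_i)\|s_i\|/\|y_i\|$.

Now assume (26) for some $j<k+n$. By (27) and the definition of $\epsilon_k$, we have $|y_j^T\hat s_i|\le C\|s_j\|\Lambda_j$. With (25), this gives

$$|\hat y_j^T\hat s_i|\le C\Lambda_j,\qquad|g_{j+1}^T\hat s_i|\le|g_j^T\hat s_i|+|y_j^T\hat s_i|\le C\epsilon_k\|g_k\|.$$

The latter is the first bound at $j+1$. Next, (13) with $\hat v=-\hat g_j$ yields

$$\|S_j\hat s_i-b_{ij}A\hat s_i\|\le C\Lambda_j.$$

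Since $\Lambda_j$ is small, $\operatorname{tr}S_j\ge\|S_j\hat s_i\|\ge c$. Hence $a_j=(n-1)/\operatorname{tr}S_j$ lies in $[c,C]$. By (8), the second bound holds at $j+1$ with $b_{i,j+1}=a_jb_{ij}$. There are at most $n$ induction steps, so the constants remain independent of $k$.

By (27), the Gram matrix of $\hat s_k,\dots,\hat s_{k+n}$ in the $A$-inner product is strictly diagonally dominant. These $n+1$ vectors in $\mathbb R^n$ are then linearly independent, which is impossible. This proves the main estimate. Under the additional hypotheses, (25) gives $\epsilon_k=O(\|g_k\|)$, and the last statement follows. ■

If $c_1<1/2$, exact line minimizers satisfy (21) near $x^*$ and have $\eta_j=0$.

**Remark 4.5.** Differentiability cannot be dropped from Theorem 4.2. For $n=2$, update (8) equals $I-\hat s\hat s^T+\hat y\hat y^T$, a positive multiple of the scaled memoryless BFGS matrix. Consider $f(x)=\sqrt3|x^{(1)}|+x^{(2)}$, with $x_0^{(1)}\ne0$, $Q_0=I$ and $c_1>1/4$. Asl and Overton [26,27] proved that, with any Wolfe steps, this method converges to a nonstationary point. Replacing $f$ by $\max\{f,\|x\|^2-M\}$ for large $M$ makes the level sets bounded without changing such a run. Since differentiable convex functions on $\mathbb R^n$ are $C^1$, Theorem 4.2 covers all of them that have bounded level sets.

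## 5 Concluding remarks and future research

Minimizing the Byrd–Nocedal measure fixes the trace of the update, and the determinant then controls the search angles on average. This control is enough to dispense with the Lipschitz condition, the restart and the loss of memory. It applies to solvable continuous monotone systems and to $C^1$ convex functions with bounded level sets, for all bounded nonnegative Broyden parameters.

The results concern secant pairs, not the pair $(\bar y_k,F_k)$ of [15]. The $n$-step rate is proved only for Algorithm 2, and our constant $\chi$ decreases exponentially with $n$ when $\Phi>1$. No numerical experiments are reported. Future work could determine whether the factor $n^2$ for DFP is necessary, and whether the memory also gives a provable local speed-up in Algorithm 1.
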